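# On the Generic Instability of the Shapley Payoff in Peer-Assisted Services with Multiple Content Providers

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks when, and by how much, the Shapley payoff misses the core in a peer-assisted service with $m\ge2$ content providers. Cho and Yi proved that it misses the core if some provider is noncontributing, as happens when all cost functions are concave, and left the non-concave case open. We answer their question in the fluid model with homogeneous peers and continuous, non-increasing, non-constant costs. We first show that one concave cost function already forces instability. We then show that instability holds on an open dense set of cost profiles. In fact, if a common linear term is added to differentiable costs, at most one value of its slope puts the Shapley payoff in the core. Stable profiles nevertheless exist for every $m$. Among $C^2$ costs with negative first and positive second derivatives, they form a manifold of codimension exactly $m$. Lastly, we find the supremum of the fraction of the total worth that a coalition can gain by leaving: *(i)* $1$ for general costs, *(ii)* $1/2$ for concave costs, and *(iii)* $\frac12-\frac34(2/m)^{1/3}+O(m^{-1/2})$ for convex costs.

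## I. Introduction

A content provider can lower its operational cost by letting users store and forward its content. Such a *peer-assisted service* needs a rule for dividing the saving, and coalition game theory offers two tests for the rule. It is fair if it pays the Shapley value, and it is stable if it lies in the core. Misra *et al.* [1] showed that both tests can be passed at once when there is a single provider with a decreasing concave cost.

With several providers, the same peers are useful to competitors. Cho and Yi [2] computed the Shapley payoff of this game in the limit of many peers. They proved that it is outside the core if some provider is *noncontributing*, *i.e.*, can be removed without reducing the total saving [2, Theorem 2]. Such a provider exists when all costs are concave. They posed the non-concave case as an open problem [2, Section IV-B], and the theorem has the same hypothesis in their journal paper [3]. The open case matters because diminishing returns make costs convex, and it is then natural for every provider to contribute.

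To our knowledge, the literature on large markets does not settle the question. Wooders and Zame [4] and Luo *et al.* [5] show that the Shapley value approaches stable outcomes in large or replicated games, whereas our providers remain individually significant. Aiche *et al.* [6] compare the asymptotic core, nucleolus and value in smooth markets whose large players are symmetric. Nor does competition by itself rule out stability: the Shapley value of every exact assignment game is in the core [7].

We make the following contributions. Items 1)–3) concern the fluid model of [2] with $m\ge2$ providers and continuous, non-increasing, non-constant costs.

1) We give in Theorem 1 an explicit lower bound on the gain from leaving the grand coalition. It contains [2, Theorem 2], and it shows that one concave cost causes instability whatever the other costs are.

2) We resolve the open problem in Theorems 2 and 3. The Shapley payoff is outside the core for an open dense set of cost profiles, and for differentiable costs any stable profile is destabilized by adding a common nonzero linear cost. Exceptions exist for every $m$. Among $C^2$ costs with negative first and positive second derivatives, they have codimension $m$.

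3) We determine in Theorem 4 the worst-case size of the instability. The answer is exact for general and for concave costs. For convex costs it is exact when $m=2$ and sharp up to $O(m^{-1/2})$ as $m$ grows.

4) We treat finitely many heterogeneous peers in Theorem 5. Instability is again generic under common additive perturbations. If savings satisfy the gross substitutes condition, every coalition is paid at least half of its worth, and no larger constant works for all system sizes.

Sections II and III set up the game. Section IV states the results, and Section V illustrates them with convex costs. The theorems are proved in the Appendix.

## II. Preliminaries

We recall the two solution concepts to be compared. For a vector $a$ and an index set $K$, we write $a(K)=\sum_{i\in K}a_i$. We also write $t^+=\max(t,0)$.

### A. Core and Excess

A game $(N,v)$ consists of a finite player set $N$ and a worth function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$.

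**Definition 1 (Excess and Core)** Let $\phi$ be a payoff vector with $\phi(N)=v(N)$. The *excess* of $K\subseteq N$ is $v(K)-\phi(K)$. The vector $\phi$ lies in the *core* if no excess is positive.

### B. Shapley Value

Let the players arrive at independent uniform times in $[0,1]$. The Shapley value [8] of player $i$ is its expected marginal contribution on arrival. In the form due to Owen [9], it equals

$$\int_0^1\mathsf E\big[v(R_u\cup\{i\})-v(R_u)\big]\,du, \tag{1}$$

where $R_u$ contains each player other than $i$ independently with probability $u$. These values sum to $v(N)$ and are linear in $v$.

## III. Coalition Game in Peer-Assisted Services

In this section, we describe the model of [2] in terms of cost savings and characterize core membership.

### A. Worth Function

Let $N=Z\cup H$, where $Z$ is a set of $m\ge2$ providers and $H$ is a set of $\eta$ homogeneous peers. Provider $p$ has a non-increasing cost $\Omega_p^\eta(x)$ when a fraction $x$ of the peers assists it. The worth of a coalition is the largest total cost reduction obtainable by dividing its peers among its providers. It is zero if there is no provider. As in [2], $\Omega_p^\eta/\eta$ converges pointwise to a function $\Omega_p$ on $[0,1]$.

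**Assumption 1** Each $\Omega_p$ is continuous, non-increasing and non-constant.

The *saving* of provider $p$ is $f_p(t):=\Omega_p(0)-\Omega_p(t)$, and we call $f=(f_p)_{p\in Z}$ a *profile*. Note that convex costs correspond to concave savings. For $S\subseteq Z$ and $x\in[0,1]$, define

$$V_S(x):=\max\Big\{\sum_{p\in S}f_p(t_p)\ \Big|\ t_p\ge0,\ \sum_{p\in S}t_p\le x\Big\},\qquad V_\emptyset:=0,$$

and let $V:=V_Z(1)>0$. An *optimal assignment* is a vector $y\ge0$ with $y(Z)=1$ and $\sum_pf_p(y_p)=V$. One exists because the savings are continuous and non-decreasing.

### B. Fluid Shapley Payoff

Let $U$ and $U_p$, $p\in Z$, be independent and uniform on $[0,1]$, and put $S_u:=\{p\mid U_p\le u\}$. The fluid payoff of provider $p$, the payoff of a peer, and the largest excess are

$$\varphi_p:=\mathsf E\big[V_{S_U\cup\{p\}}(U)-V_{S_U\setminus\{p\}}(U)\big],\qquad w:=V-\varphi(Z), \tag{2}$$

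$$\Delta=\Delta(f):=\max_{S\subseteq Z,\ x\in[0,1]}\big\{V_S(x)-\varphi(S)-wx\big\}\ \ge0 .$$

These payoffs are those of [2, Theorem 1]. Since we do not assume differentiability, we justify them by the arrival-time argument familiar from mixed games [10], [11].

**Lemma 1** As $\eta\to\infty$, the Shapley value of $p$ divided by $\eta$ tends to $\varphi_p$, that of a peer tends to $w\ge0$, and the largest excess divided by $\eta$ tends to $\Delta$. If every $V_S$ is absolutely continuous, then

$$w=\mathsf E\big[V'_{S_U}(U)\big]. \tag{3}$$

*Proof.* Monotone functions with a continuous pointwise limit on $[0,1]$ converge uniformly. Rounding assignments down to multiples of $1/\eta$ then shows that $v(S\cup A)/\eta-V_S(|A|/\eta)\to0$ uniformly over $S\subseteq Z$ and $A\subseteq H$. If $p$ arrives at time $u$, the fraction of earlier peers tends to $u$ in probability. As $V_S$ is continuous, bounded convergence in (1) gives the first limit. The peers share the remainder equally, which gives the second, and $w\ge0$ because marginal contributions are nonnegative. The third limit follows from the uniform convergence.

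For (3), the path $u\mapsto V_{S_u}(u)$ runs from $0$ to $V$, and its jump at $U_p$ has mean $\varphi_p$. Its continuous increase therefore has mean $w$. ∎

We say that the Shapley payoff *lies in the core*, or that $f$ is *stable*, if $\Delta=0$. If $\Delta>0$, some coalition gains $(\Delta+o(1))\eta$ by leaving the finite game.

The definitions and Lemma 1 remain valid when some $f_p\equiv0$. Such a provider receives nothing and does not affect the others. The quantities $V,\varphi,w,\Delta$ are continuous in $f$ in the uniform norm, since perturbing $f$ by $g$ changes each $V_S(x)$ by at most $\sum_p\|g_p\|_\infty$.

The next lemma is a quantitative form of the standard link between core payoffs and competitive wages (see, *e.g.*, [12]).

**Lemma 2** For every optimal assignment $y$, every $p\in Z$ and every $t\in[0,1]$,

$$\varphi_p+wt\ge f_p(t)-\Delta,\qquad \varphi_p+wy_p\le f_p(y_p)+\Delta. \tag{4}$$

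Moreover, $\Delta=0$ if and only if $\varphi_p+wt\ge f_p(t)$ for all $p$ and $t$. In that case equality holds at $t=y_p$.

*Proof.* The first inequality comes from the coalition $(\{p\},t)$. The second comes from $(Z\setminus\{p\},1-y_p)$, which is worth at least $V-f_p(y_p)$ and is paid $V-\varphi_p-wy_p$. This also proves necessity and the equality at $y_p$. For sufficiency, sum the inequalities over $p\in S$ at a maximizer for $V_S(x)$ and use $w\ge0$. ∎

## IV. Instability of the Grand Coalition

In this section, we show that stability is exceptional and then measure how far it can fail. Assumption 1 is in force in Sections IV-A to IV-C.

### A. Instability Caused by One Provider

Keeping in (2) only the event that no other provider has arrived, we obtain

$$\varphi_p\ge\beta_p:=\int_0^1(1-u)^{m-1}f_p(u)\,du>0 .$$

The following theorem, proved in Appendix A, compares this guaranteed payment with what the core allows.

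**Theorem 1 (One Provider Suffices)** For every optimal assignment $y$ and every $p\in Z$,

$$\Delta\ \ge\ \frac{(1-y_p)\beta_p+y_pf_p(1)-f_p(y_p)}{1+y_p}. \tag{5}$$

Consequently, the Shapley payoff is not in the core if some provider $p$ satisfies either of the following:

- *(i)* $p$ is noncontributing, *i.e.*, $V_{Z\setminus\{p\}}(1)=V$;
- *(ii)* $f_p(t)<tf_p(1)+(1-t)\beta_p$ for all $t\in[0,1)$.

Condition *(ii)* holds whenever $\Omega_p$ is concave.

Case *(i)* is [2, Theorem 2]. Case *(ii)* places no condition on the costs of the other providers. For instance, if $\Omega_1(x)=1-x$ and $\Omega_2(x)=(1-x)^2$, then $y=(\frac12,\frac12)$ and both providers contribute, yet (5) gives $\Delta\ge1/18$. Condition *(ii)* also covers some strictly convex costs, such as $f_p(t)=t-\kappa t^2$ with $m=2$ and $0<\kappa\le2/13$.

### B. Instability for General Cost Functions

Suppose that every cost $\Omega_p(x)$ is raised by $c(1-x)$, where $c\ge0$ may be read as a common bandwidth price. The savings become

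$$f_p^c(t):=f_p(t)+ct .$$

Since it never hurts to use all available peers, $V_S(x)$ increases by $cx$ for every $S\neq\emptyset$, and the optimal assignments do not change. The marginal contribution of a provider changes only if no other provider has arrived. As $\int_0^1u(1-u)^{m-1}du=1/(m(m+1))$, the new payoffs are

$$\varphi_p^c=\varphi_p+\frac{c}{m(m+1)},\qquad w^c=w+\frac{mc}{m+1}. \tag{6}$$

Each peer has become more valuable by $c$ but is paid only part of that increase. This mismatch leads to our main result, proved in Appendix B.

**Theorem 2 (Shapley Payoff Generically Not in the Core)**

- *(a)* For every profile $f$, every optimal assignment $y$ and all $c,c'\ge0$,
$$\Delta(f^c)+\Delta(f^{c'})\ \ge\ \frac{|c-c'|}{m+1}\,\max_{p\in Z}\Big|y_p-\frac1m\Big| .$$
- *(b)* Suppose that some $\Omega_p$ is differentiable at $1/m$, or that some optimal assignment differs from the equal split. Then $f^c$ is stable for at most one $c\ge0$.
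- *(c)* In the uniform norm, the unstable profiles are open and dense among all profiles, and also among the profiles with convex costs.

Can the exceptions be removed altogether? They cannot, even for smooth strictly convex costs. Let $\mathcal U$ be the set of profiles with $f_p\in C^2[0,1]$, $f_p'>0$ and $f_p''<0$ on $[0,1]$ for all $p$. It is open in the Banach space $\{f\in C^2[0,1]^m\mid f(0)=0\}$. Appendix C proves the following.

**Theorem 3 (Stable Profiles Have Codimension $m$)** For every $m\ge2$, the stable profiles in $\mathcal U$ form a nonempty $C^1$ submanifold of codimension $m$.

### C. Magnitude of the Instability

We now ask how large the excess can be relative to the total worth. The proof is in Appendix D.

**Theorem 4 (Worst-Case Instability)** If all costs are concave, or all are convex, then $\varphi(S)+wx\ge\frac12V_S(x)$ for all $S$ and $x$. The supremum of $\Delta/V$ over profiles with $m$ providers is as follows.

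| Cost functions | Providers | $\sup\Delta/V$ |
|---|---|---|
| general | every $m\ge2$ | $1$ |
| all concave | every $m\ge2$ | $1/2$ |
| all convex | $m=2$ | $1/6$ |
| all convex | $m\to\infty$ | $\frac12-\frac34(2/m)^{1/3}+O(m^{-1/2})$ |

The last line is attained, up to its error term, by one provider who can use every peer and many small providers who together need slightly fewer peers than are available. Thus a large number of providers does not by itself bring the Shapley payoff near the core.

### D. Finitely Many Heterogeneous Peers

Two of these phenomena need neither the fluid limit nor homogeneity. Let $H$ be finite, and let each $f_p:2^H\to\mathbb R$ be monotone with $f_p(\emptyset)=0<f_p(H)$. For $\emptyset\ne S\subseteq Z$ and $A\subseteq H$, let $v(S\cup A)$ be the maximum of $\sum_{p\in S}f_p(A_p)$ over partitions of $A$, with empty parts allowed. Set $v(A)=0$.

**Definition 2 (Gross Substitutes [12])** The function $f_p$ satisfies *gross substitutes* if, whenever $A$ maximizes $f_p(\cdot)-\rho(\cdot)$ for a price vector $\rho$ and $\rho'\ge\rho$, some maximizer for $\rho'$ contains every $n\in A$ with $\rho'_n=\rho_n$.

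Non-decreasing concave functions of $|A|$ have this property [12]. The next theorem is proved in Appendix E.

**Theorem 5 (Heterogeneous Peers)** Let $m\ge2$.

- *(a)* For $c\in\mathbb R_+^H$, replace every $f_p(A)$ by $f_p(A)+c(A)$. The set of $c$ for which the Shapley value is in the core is empty or lies in an affine subspace of codimension $m-1$.
- *(b)* If all $f_p$ satisfy gross substitutes, the Shapley value pays every coalition $K$ at least $v(K)/2$. No constant above $1/2$ is valid for all $m$ and $H$.

## V. Stable and Unstable Convex Costs

We illustrate the results with three examples. Every provider contributes in each of them, so none is covered by [2, Theorem 2].

### A. Stable Profiles

**Example 1 (A Single Stable Price)** Let $m=2$ and $\Omega_1(x)=\Omega_2(x)=(1-x)^4+c(1-x)$. For $c=0$, (3) gives

$$w=\int_0^1\Big(8u(1-u)^4+4u^2(1-u/2)^3\Big)du=\frac{37}{60}.$$

For $c=7/20$, (2) and (6) give $w^c=17/20$ and $\varphi_1^c=\varphi_2^c=11/16$. The line $\frac{11}{16}+\frac{17}{20}t$ is tangent to the concave function $f_p^c$ at $t=\frac12$, so the profile is stable by Lemma 2. By Theorem 2, it is unstable for every other $c\ge0$.

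**Example 2 (Balanced Demand)** Let $f_p(t)=\min(t,d_p)$ with $d_p>0$ and $d(Z)=1$. This is a version of the balanced glove market [13]. We have

$$V_S(x)=\tfrac12\big(x+d(S)\big)-\tfrac12\big|x-d(S)\big| .$$

The last term is unchanged when a coalition is replaced by its complement, so reversing the arrival order shows that its Shapley value is zero. Hence $\varphi_p=d_p/2$ and $w=1/2$, and the profile is stable. If all $d_p=1/m$, then

$$\varphi_p^c+w^ct-f_p^c(t)=\frac12\Big|t-\frac1m\Big|-\frac{c}{m+1}\Big(t-\frac1m\Big),$$

so $f^c$ is stable for all $c\in[0,(m+1)/2]$. The hypothesis of Theorem 2(b) therefore cannot be dropped.

### B. A Family That Is Never Stable

**Example 3 (Power Laws)** Let $f_p(t)=\sigma_p^{1-\alpha}t^\alpha$, with $\sigma_p>0$ and a common $\alpha\in(0,1)$. Then $V_S(x)=\sigma(S)^{1-\alpha}x^\alpha$ and $y_p=\sigma_p/\sigma(Z)$. Since $\mathsf E[\sigma(S_U)/U]=\sigma(Z)$, (3) and the strict Jensen inequality give

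$$w=\alpha\,\mathsf E\big[(\sigma(S_U)/U)^{1-\alpha}\big]<\alpha\,\sigma(Z)^{1-\alpha}=f_p'(y_p).$$

Stability would require $w=f_p'(y_p)$ by Lemma 2, so every such profile is unstable.

## VI. Concluding Remarks

The conflict between fairness and stability found by Cho and Yi does not depend on concave costs or on an idle provider. In the fluid model with continuous costs, it holds generically as soon as there are two providers, although stable profiles exist for every number of providers. When the costs are all convex or all concave, each coalition still receives half of its worth. We have not determined the exact worst case for convex costs at a fixed $m\ge3$, and our results do not address the dynamics of coalition formation.

## Appendix

### A. Proof of Theorem 1

Use both inequalities in (4), the first at $t=1$, together with $\varphi_p\ge\beta_p$:

$$f_p(y_p)+\Delta\ \ge\ (1-y_p)\varphi_p+y_p(\varphi_p+w)\ \ge\ (1-y_p)\beta_p+y_p\big(f_p(1)-\Delta\big).$$

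Rearranging gives (5). In case *(i)*, some optimal assignment has $y_p=0$, so $\Delta\ge\beta_p>0$. In case *(ii)*, the right side of (5) is positive if $y_p<1$. If $y_p=1$, another provider $q$ has $y_q=0$, so $\Delta\ge\beta_q>0$. Finally, a concave $\Omega_p$ gives $f_p(t)\le tf_p(1)$, which implies *(ii)*. ∎

### B. Proof of Theorem 2

By (6), the gap $G_p^c(t):=\varphi_p^c+w^ct-f_p^c(t)$ satisfies

$$G_p^c(t)-G_p^{c'}(t)=\frac{c'-c}{m+1}\Big(t-\frac1m\Big). \tag{7}$$

The assignment $y$ is optimal for every $f^c$, so (4) gives $|G_p^c(y_p)|\le\Delta(f^c)$. Evaluating (7) at $y_p$ proves (a).

For (b), suppose that $f^c$ and $f^{c'}$ are both stable with $c\ne c'$. By (a), every optimal assignment is the equal split. By Lemma 2, both $G_p^c$ and $G_p^{c'}$ are then minimized at the interior point $1/m$. If some $f_p$ were differentiable there, both derivatives would vanish, contradicting (7). So neither hypothesis of (b) can hold.

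For (c), openness follows from the continuity of $\Delta$. For density, approximate each $f_p$ uniformly by a Bernstein polynomial. This preserves the endpoint values and monotonicity, and it preserves concavity when $f_p$ is concave. If $g$ is the resulting profile, (b) shows that $g^c$ is unstable for arbitrarily small $c>0$. ∎

### C. Proof of Theorem 3

**Existence.** Give every provider the saving $g(t)=1-e^{-rt}$ with $r>0$. Then $V_S(x)=|S|\,g(x/|S|)$ for $S\ne\emptyset$. Keep only the terms with $|S_U|=1$ in (3) and use $e^{-u}\ge1-u$:

$$w\ \ge\ mr\int_0^1u(1-u)^{m+r-1}du=\frac{mr}{(m+r)(m+r+1)} .$$

For large $r$, this exceeds $g'(1/m)=re^{-r/m}$. Put $c:=(m+1)(w-g'(1/m))>0$. Then $f^c\in\mathcal U$, and (6) gives $w^c=g'(1/m)+c=(f_p^c)'(1/m)$. By symmetry and (2), $\varphi_p^c+w^c/m=f_p^c(1/m)$. Thus $\varphi_p^c+w^ct$ is a tangent of the concave function $f_p^c$, and $f^c$ is stable by Lemma 2.

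**Smoothness of the payoffs.** Let $\|\cdot\|$ be the $C^2$ norm. For $f\in\mathcal U$ and $S\ne\emptyset$, the maximizer $y^S(u;f)$ in $V_S(u)$ is unique, and its coordinates sum to $u$. Work in a neighborhood in $\mathcal U$ on which $f_p''\le-\mu<0$ for all $p$. If $a$ and $b$ are the maximizers for $f$ and $f+g$, strong concavity and the first-order conditions give

$$\mu|a-b|^2\le\sum_{p\in S}\big(f_p'(b_p)-f_p'(a_p)\big)(a_p-b_p)\le\sum_{p\in S}g_p'(b_p)(b_p-a_p).$$

Hence $|a-b|=O(\|g\|)$, uniformly in $u$. Moreover,

$$\sum_{p\in S}g_p(a_p)\ \le\ V_S(u;f+g)-V_S(u;f)\ \le\ \sum_{p\in S}g_p(b_p),$$

and the outer terms differ by $O(\|g\|^2)$. So $f\mapsto V_S(u;f)$ has the Fréchet derivative

$$g\longmapsto\sum_{p\in S}g_p\big(y_p^S(u;f)\big), \tag{8}$$

which is locally Lipschitz in $f$, uniformly in $u$. By (2), $\varphi$ is $C^1$ on $\mathcal U$.

**Defining equations.** Let $\mathcal U_0\subseteq\mathcal U$ be the open set on which $y:=y^Z(1;f)$ has all coordinates positive. By (5), it contains every stable profile of $\mathcal U$. On $\mathcal U_0$, the vector $y$ and a multiplier $\lambda$ solve $f_p'(y_p)=\lambda$ for all $p$ and $y(Z)=1$. This system has a nonsingular Jacobian because $f_p''<0$, so $(y,\lambda)$ is a $C^1$ function of $f$. Define the $C^1$ map $\Psi:\mathcal U_0\to\mathbb R^m$ by

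$$\Psi_p(f):=\varphi_p+\lambda y_p-f_p(y_p).$$

If $f$ is stable, Lemma 2 gives $w=\lambda$ and $\Psi(f)=0$. Conversely, if $\Psi(f)=0$, summing over $p$ gives $w=\lambda$. Each line $\varphi_p+wt$ is then tangent to $f_p$, so $f$ is stable. The stable set is therefore $\Psi^{-1}(0)$.

**Rank.** Fix $f\in\mathcal U_0$ and $q\in Z$. Let $g^\delta$ have all components zero except the $q$th, which is a smooth function with values in $[0,1]$, equal to $1$ near $y_q$ and supported in $(y_q-\delta,y_q+\delta)\subset(0,1)$. Adding a small multiple of $g^\delta$ to $f$ changes neither $y$ nor $\lambda$. Hence

$$D\Psi(f)[g^\delta]=D\varphi(f)[g^\delta]-e_q,$$

where $e_q$ is the $q$th unit vector.

For $S\ni q$, the equality $y_q^S(u;f)=y_q$ holds for at most one $u$. Indeed, it forces the multiplier of the problem $V_S(u)$ to be $\lambda$, and the first-order conditions then give $y_p^S(u;f)=y_p$ for all $p\in S$, so $u=y(S)$. By (2), (8) and bounded convergence, $D\varphi(f)[g^\delta]\to0$ as $\delta\to0$.

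The range of $D\Psi(f)$ is a subspace of $\mathbb R^m$, hence closed, so it contains every $e_q$. Thus $D\Psi(f)$ is surjective. Its kernel has finite codimension and is therefore complemented, and the implicit function theorem completes the proof. ∎

### D. Proof of Theorem 4

**General and concave costs.** All payoffs are nonnegative, so $\Delta\le V$.

Suppose that all costs are concave. A convex function on a simplex is maximized at a vertex, so $V_S=\max_{p\in S}f_p$ for $S\neq\emptyset$. These functions are convex and absolutely continuous. Take $u\in(0,1)$ at which all of them are differentiable, and take $p$ with $f_p(u)=V_Z(u)$. If $p\in S$, then $V_S\le V_Z$ with equality at $u$, so $V_S'(u)=V_Z'(u)$. Since $p\in S_u$ with probability $u$, (3) and $V_Z(u)\le uV$ give

$$w\ge\int_0^1uV_Z'(u)\,du=V-\int_0^1V_Z(u)\,du\ge V/2 .$$

Therefore $V_S(x)\le xV\le2wx$, and $\Delta\le V/2$.

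For the lower bounds, take two providers and $f_1(t)=(rt-r+1)^+$ with $r>2$. If $f_2(t)=t$, both costs are concave, $V=1$, and $\varphi_2\ge(1-1/r)^2/2$. If instead $f_2(t)=\min(rt,1)$, then $V=1$ and $\varphi_2\ge1-2/r$. In both cases the coalition $(\{1\},1)$ has excess $\varphi_2$. Letting $r\to\infty$ gives $1/2$ and $1$. For $m>2$, add providers with saving $\delta t$ and first let $\delta\to0$.

**Convex costs: reduction to capacity games.** For $d\in[0,1]^Z$, the *capacity game* has savings $\min(t,d_p)$ and worths $\min(x,d(S))$. Denote its payoffs by $\varphi_p[d]$ and $w[d]$.

For concave savings, let $d_p^\lambda$ be the length of $\{t\mid f_p'(t)>\lambda\}$. It is non-increasing and right-continuous in $\lambda$, and it tends to $0$ as $\lambda\to\infty$. Since $f_p'$ is non-increasing, $f_p(t)=\int_0^\infty\min(t,d_p^\lambda)\,d\lambda$. We claim that

$$V_S(x)=\int_0^\infty\min\big(x,d^\lambda(S)\big)\,d\lambda. \tag{9}$$

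The inequality "$\le$" holds because $\sum_{p\in S}\min(t_p,d_p^\lambda)\le\min(x,d^\lambda(S))$ for every feasible $t$. It remains to find, for $x>0$, one $t$ that gives equality for all $\lambda$. If $d^0(S)\le x$, take $t_p=d_p^0$. Otherwise let $\ell:=\min\{\lambda\mid d^\lambda(S)\le x\}>0$, and choose numbers $t_p$ between $d_p^\ell$ and $\lim_{\lambda\uparrow\ell}d_p^\lambda$ with sum $x$. Then $t_p\le d_p^\lambda$ for $\lambda<\ell$ and $t_p\ge d_p^\lambda$ for $\lambda\ge\ell$, which proves (9).

By (2), (9) and Tonelli's theorem, $\varphi_p=\int\varphi_p[d^\lambda]\,d\lambda$ and $w=\int w[d^\lambda]\,d\lambda$. Suppose that $\gamma\in[0,1]$ satisfies

$$\Gamma:=\varphi_p[d]/d_p+w[d]\ \ge\ \gamma\quad\text{for all $d$ and $p$ with }d_p>0. \tag{10}$$

Then $\varphi_p[d]+w[d]\,t\ge\gamma\min(t,d_p)$ for all $d,p,t$. Integrating over $\lambda$ gives $\varphi_p+wt\ge\gamma f_p(t)$. Summing over providers gives

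$$\varphi(S)+wx\ge\gamma V_S(x),\qquad \Delta\le(1-\gamma)V. \tag{11}$$

**The constant $1/2$.** Fix $d$ and $p$ with $a:=d_p>0$, and let $T:=U-d(S_U\setminus\{p\})$. By (2) and (3),

$$\varphi_p[d]=\mathsf E\min(a,T^+),\qquad w[d]=\mathsf P\big(d(S_U)>U\big)=\mathsf P(T<0)+\mathsf E\big[U\mathbf 1_{\{0\le T<a\}}\big].$$

As $\mathsf EU=1/2$, it follows that

$$\Gamma=\frac12+\mathsf E\Big[(1-U)\mathbf 1_{\{T\notin[0,a)\}}+\frac Ta\mathbf 1_{\{0\le T<a\}}\Big]. \tag{12}$$

So (10) holds with $\gamma=1/2$, which completes the first assertion of the theorem.

**Two providers.** Let $b$ be the capacity of the other provider. Then (12) becomes

$$1-\Gamma=\int_0^a(1-u)\Big(1-u-\frac ua\Big)du+\int_b^{\min(1,a+b)}u\Big(1-u-\frac{u-b}a\Big)du .$$

If $a+b\le1$, this equals $\frac a2(1-a-b)(1+2b)\le\frac18(1-b)^2(1+2b)\le\frac18$.

If $a+b>1$, the second integral is at most $\int_b^1u(1+b-2u)\,du=-(1-b)^3/6\le0$. The first equals $a/2-2a^2/3+a^3/3$, which increases to $1/6$ at $a=1$.

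Hence (11) gives $\Delta\le V/6$. Equality holds for $f_1(t)=f_2(t)=t$, where $V=1$ and the coalition $(\{1\},1)$ has excess $\varphi_2=1/6$.

**Many providers: the probability of a shortage.** Let $k:=m-1$. With sums over the $k$ providers other than $p$, put

$$D:=\sum_jd_j,\qquad s:=\sum_jd_j^2,\qquad s_3:=\sum_jd_j^3\le s^{3/2},$$

and let $B:=\mathsf E[(1-U)\mathbf 1_{\{T<0\}}]$. When $D<1$, put $\varepsilon:=1-D$ and $z:=s/\varepsilon^2$.

**Lemma 3** If $D<1$, then $\mathsf P(T<0)\le z/2$. If also $z\le1$, then $B\ge z/2-4z^{3/2}$.

*Proof.* The series below are weighted relatives of those in the analysis of linear probing [14]. Let $S$ and $R$ range over subsets of $Z\setminus\{p\}$, and write $r=|R|$. For $i\in\{0,1\}$, expanding the powers of $1-u$ gives

$$\mathsf E\big[U^i\mathbf 1_{\{T<0\}}\big]=\sum_S\int_0^{d(S)}u^{|S|+i}(1-u)^{k-|S|}du=\sum_R\sum_{S\subseteq R}(-1)^{r-|S|}\frac{d(S)^{r+i+1}}{r+i+1}.$$

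The inner sum is an $r$-fold finite difference of $t^{r+i+1}/(r+i+1)$ with steps $d_j$, $j\in R$. By the fundamental theorem of calculus, it equals

$$\frac{(r+i)!}{(i+1)!}\,\Big(\prod_{j\in R}d_j\Big)\,\mathsf E\Big[\Big(\sum_{j\in R}\theta_jd_j\Big)^{i+1}\Big],$$

where the $\theta_j$ are independent and uniform on $[0,1]$. For $i=0$, we obtain

$$\mathsf P(T<0)=\frac12\sum_{r\ge1}r\sum_{j_1,\dots,j_r\text{ distinct}}d_{j_1}^2d_{j_2}\cdots d_{j_r}.$$

The last sum is at most $sD^{r-1}$. By a union bound over pairs of equal indices, it is at least

$$sD^{r-1}-(r-1)s_3D^{r-2}-\tbinom{r-1}{2}s^2D^{r-3},$$

where terms with zero coefficient are omitted. Summing over $r$ yields

$$\frac z2-z^{3/2}-\frac32z^2\ \le\ \mathsf P(T<0)\ \le\ \frac z2 .$$

For $i=1$, the Cauchy–Schwarz inequality gives $\mathsf E[(\sum_{j\in R}\theta_jd_j)^2]\le d(R)^2/3$. Passing to ordered tuples and allowing repeated indices, we get

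$$\mathsf E\big[U\mathbf 1_{\{T<0\}}\big]\le\frac16\sum_{r\ge1}(r+1)\big(rs_3D^{r-1}+r(r-1)s^2D^{r-2}\big)\le\frac13z^{3/2}+z^2 .$$

Subtracting proves the lemma, since $\frac43+\frac52<4$. ∎

**Many providers: upper bound on $\Delta/V$.** Let $h:=(2/k)^{1/3}$ with $k$ large. All implied constants below are absolute. Since $a\le1$, (12) implies

$$\Gamma\ge\tfrac12+B+C,\qquad\text{where } C:=\mathsf E\min(1-U,T^+).$$

We show that $B+C\ge\frac34h-O(h^{3/2})$.

Suppose first that $D\ge1$, or that $D<1$ and $z>2h$. By continuity, we can scale all $d_j$, $j\ne p$, down by a common factor so that $D<1$ and $z=2h$. This does not increase $B$, so Lemma 3 gives $B\ge h-O(h^{3/2})$.

Now suppose that $D<1$ and $z\le2h$. Write $T=\varepsilon U-Y$, where $Y:=\sum_jd_j(\mathbf 1_{\{U_j\le U\}}-U)$. Given $U$, the summands are independent and centered, so $\mathsf E|Y|\le\sqrt s/2=\varepsilon\sqrt z/2$. Therefore

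$$C\ \ge\ \int_0^1\min(1-u,\varepsilon u)\,du-\mathsf E|Y|\ \ge\ \frac\varepsilon2\Big(\frac1{1+\varepsilon}-\sqrt{2h}\Big).$$

If $\varepsilon\ge4h$, this is at least $h-O(h^{3/2})$. If $\varepsilon<4h$, then $s\ge D^2/k$ gives $z\ge(1-4h)^2h^3/(2\varepsilon^2)$. By Lemma 3 and the inequality of arithmetic and geometric means,

$$B+C\ \ge\ \big(1-O(\sqrt h)\big)\Big(\frac{h^3}{4\varepsilon^2}+\frac\varepsilon4+\frac\varepsilon4\Big)\ \ge\ \big(1-O(\sqrt h)\big)\frac{3h}4 .$$

Thus (11) gives $\Delta/V\le\frac12-\frac34h+O(k^{-1/2})$.

**Many providers: lower bound on $\Delta/V$.** For $k\ge3$, take the capacity game with $d_p=1$ and $d_j=(1-h)/k$ for $j\ne p$. Here $V=1$, $\varepsilon=h$, $s\le1/k$ and $z\le h/2$. Since $T<1$ almost surely, (12) and Lemma 3 give

$$\varphi_p+w=\frac12+B+\mathsf E T^+\ \le\ \frac12+\frac h4+\frac h2+\frac1{2\sqrt k}.$$

The coalition $(\{p\},1)$ is worth $1$, so $\Delta\ge\frac12-\frac34h-\frac1{2\sqrt k}$. Since $h=(2/m)^{1/3}+O(m^{-4/3})$, the last line of the table follows. ∎

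### E. Proof of Theorem 5

In this proof, $\varphi$ denotes the Shapley value of the finite game.

**Part (a).** The perturbation adds $\sum_nc_nv_n$ to $v$, where $v_n(K)=1$ if $K$ contains $n$ and a provider, and $v_n(K)=0$ otherwise. In the game $v_n$, peer $n$ receives $m/(m+1)$, each provider receives $1/(m(m+1))$, and the other peers receive nothing.

Fix an optimal partition $(A_p)_{p\in Z}$ of $H$. It is optimal for every $c$. Suppose that the perturbed value $\varphi^c$ is in the core. The $m$ inequalities

$$\varphi_p^c+\varphi^c(A_p)\ge f_p(A_p)+c(A_p)$$

sum to an equality, so each is an equality. We have $\varphi_p^c>0$, because the game is monotone and $p$ adds at least $f_p(H)>0$ to the coalition $H$. Hence every $A_p$ is nonempty. The equalities read

$$c(A_p)-\frac{c(H)}m=(m+1)\big(\varphi_p+\varphi(A_p)-f_p(A_p)\big),\qquad p\in Z .$$

The right sides do not depend on $c$. The linear forms $c(A_p)$ are independent and sum to $c(H)$, so this system has rank $m-1$.

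**Part (b).** We use two results of Gul and Stacchetti [15] on monotone gross substitutes functions. First, they are submodular. Second, in any coalition $K$ with a provider, the prices $\rho_n:=v(K)-v(K\setminus\{n\})$, $n\in K\cap H$, are Walrasian (they are the largest Walrasian prices). In particular,

$$v(K)=\rho(K\cap H)+\sum_{j\in K\cap Z}\pi_j,\qquad\text{where }\pi_j:=\max_{A'\subseteq K\cap H}\{f_j(A')-\rho(A')\}. \tag{13}$$

We account separately for prices and surpluses, as in the analysis of posted prices [16].

Fix $p\in Z$, $A\subseteq H$ and $u\in[0,1]$. Let $R$ contain each player other than $p$ independently with probability $u$. Apply (13) to $K=R\cup\{p\}$, and set $\rho_n=0$ for $n\notin R$. Bounding each $f_j(A_j)$ by $\pi_j+\rho(A_j)$ gives $v(R)\le\rho(R\cap H)+\sum_{j\in R\cap Z}\pi_j$. Hence

$$v(R\cup\{p\})-v(R)\ \ge\ \pi_p\ \ge\ f_p(A\cap R)-\rho(A). \tag{14}$$

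For a peer $n$, we have $\mathsf E\rho_n=u\,\mathsf E[v(Q\cup\{p,n\})-v(Q\cup\{p\})]$ with $Q=R\setminus\{n\}$. This is exactly the part of the integrand in (1) for player $n$ in which $p$ is present. The remaining part is nonnegative, so $\int_0^1\mathsf E\rho_n\,du\le\varphi_n$.

Next, order the peers of $A$. Each belongs to $R$ with probability $u$, and by submodularity it then adds at least its marginal contribution to the set of all its predecessors in $A$. Thus $\mathsf Ef_p(A\cap R)\ge uf_p(A)$.

Taking expectations in (14) and integrating over $u$ gives

$$\varphi_p+\varphi(A)\ge f_p(A)/2 .$$

Summing over an optimal partition of a coalition proves the bound. A coalition without a provider has zero worth, so the bound is trivial for it.

Finally, let $g$ be a fluid profile with concave savings. The set functions $A\mapsto\eta\,g_p(|A|/\eta)$ satisfy gross substitutes. By Lemma 1 and the last line of Theorem 4, such games have coalitions whose excess is arbitrarily close to $v(N)/2$. Since $v(K)\le v(N)$ for every $K$, the constant $1/2$ cannot be increased. ∎
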